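# The Worst-Case Error of Deflation in Computing Capacities with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Guo, Huang and Jin accelerate their algorithm for a unified graph-based rate optimization problem by deflation. Every $k$ iterations, each letter whose probability is below $\delta$ times the current average is permanently deleted. We study the worst-case error of this step for the capacity form of the problem, which has a complete graph, no loss constraint and at most $m$ auxiliary letters. For each fixed $k$ there are three regimes as $m\to\infty$. For fixed $\delta$, the error is $\ln m-O(1)$. For $\delta=m^{-\gamma}$ with fixed $0<\gamma<1$, it is $\lambda_k(\gamma)\ln m+O(1)$, where $\lambda_k$ is an explicit positive piecewise linear function. For $\delta\le m^{-\gamma}$ with fixed $\gamma>1$, it is $\Theta(\ln m/\ln(1/\delta))$. Hence, for $m\ge 73$ and small $\epsilon$, a threshold $m^{-\Theta(1/\epsilon)}$ is necessary and sufficient to guarantee accuracy $\epsilon$. On every instance of bounded capacity, such a threshold deletes nothing during the first $\Omega(\ln m/\epsilon)$ iterations, which is the order that already suffices without deflation.

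## I. Introduction

Capacities with side information, such as the Gelfand-Pinsker capacity [2], are optimization problems over an auxiliary random variable with a large alphabet. Yuan, Guo, Huang and Jin [1] placed them in a unified graph-based problem and solved it by alternating minimization, with error $O(\ln m/n)$ after $n$ iterations on $m$ letters.

Since some optimal solution is sparse, they also introduced *deflation*, which periodically discards the letters that have become improbable. The effect in their experiments is large. With period $k=5$ and threshold $\delta=10^{-2}$, the computing time falls by a factor of up to 274, while the computed value changes by about $10^{-8}$ or less.

The convergence theorem of [1] does not cover deflation. It is observed there that the error vanishes as $\delta\to0$, but no rate is given. One might hope to improve the theorem so that it includes deflation, with a threshold polynomial in $1/m$ and in the accuracy. In this work we show that this is impossible, and we prove the guarantee that holds instead.

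### A. Previous Methods

The Blahut-Arimoto algorithm [3], [4] was extended to side information in [5]. Its analysis telescopes a divergence from an optimal solution to the iterates. This idea is due to Arimoto [3], was put in general form by Csiszár and Tusnády [6], and underlies [1, Theorem 5]. Our Lemma 1 is the same estimate written for one letter. The classical argument breaks down once a letter of the optimal solution is deleted, because the divergence becomes infinite.

The closest work other than [1] is by Harangi, Niu and Bai [7]. They delete sets of small probability when computing conditional graph entropy, and then use a dual optimality check to restore sets deleted by mistake. Rules that remove only provably unnecessary variables are known in optimal design [8] and sparse regression [9]. It is pointed out in [9] that plain thresholding of multiplicative updates may remove variables of the optimal support. To our knowledge, the worst-case size of the resulting error has not been determined for the algorithm of [1].

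### B. Our Contributions

Let $\Lambda_k(m,\delta)$ be the largest limiting error of the deflated algorithm over instances with a complete graph, no loss constraint and at most $m$ letters. The period $k$ is fixed in the following summary.

1) For every $\delta$ we have $\ln m-7/\delta\le\Lambda_k(m,\delta)\le\ln m$ (Theorem 1). A constant threshold can therefore lose almost the entire capacity.

2) For fixed $0<\gamma<1$ we determine the error up to an additive constant (Theorem 2):
$$\Lambda_k(m,m^{-\gamma})=\max_{j\ge1,\ k\mid j+1}\Big(\frac1{j+1}-\frac\gamma j\Big)\ln m+O(1).$$
The examples are channels whose state is known at both ends, in the simplified form prescribed in [1].

3) For $\delta\le m^{-\gamma}$ with fixed $\gamma>1$, we prove the guarantee $\Lambda_k=O(\ln m/\ln(1/\delta))$, independently of the state and output alphabets (Theorem 3). A matching example exists for every $m\ge73$ (Theorem 4). Thus the error changes from order $\ln m$ to order one at $\gamma=1$.

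4) On an instance of capacity $C$, parameters with $\delta\le1/3$ that guarantee a small accuracy $\epsilon$ for $m\ge73$ letters delete nothing before iteration $\Omega(\ln m/((C+2)\epsilon))$ (Corollary 1).

### Notations

Logarithms are natural, $h$ is the binary entropy function, $0^0=1$, and $\ell=\ln(1/\delta)$. We write $D(\pi\|\nu)=\sum_x\pi(x)\ln(\pi(x)/\nu(x))$ for a distribution $\pi$ and any nonnegative vector $\nu$. By the log-sum inequality, $D$ does not increase when both arguments pass through the same channel, and
$$D(\pi\|\nu)\ge-\ln\sum_x\nu(x).\tag{1}$$

## II. The Deflation Problem

### A. The Graph-Based Capacity Problem

An *instance* consists of finite sets $\mathcal V,\mathcal U,\mathcal W$, a positive distribution $p(v)$, and a channel $p(w|u,v)$. Elements of $\mathcal V$ are called states, and elements of $\mathcal U$ are called letters. For a conditional distribution $q(u|v)$, let
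$$J(q)=I(U;W)-I(U;V)=H(U|V)-H(U|W).$$
For nonempty $\mathcal A\subseteq\mathcal U$, let $C(\mathcal A)$ be the maximum of $J$ over all $q$ supported on $\mathcal A$, and put $C=C(\mathcal U)$. Clearly $0\le C(\mathcal A)\le\ln|\mathcal A|$.

Up to sign, this is problem (1) of [1] with a complete bipartite graph and no loss constraint. It includes the capacity of a channel with input $X$, output $Y$, encoder state $S_1$ and decoder state $S_2$ [1, Lemma 2]. If $S_1=S_2=V$, the simplification in [1, Corollary 2] gives $\mathcal U=\mathcal X$, $W=(Y,V)$ and $J=I(U;Y|V)$. We call this a *common-state channel*.

### B. The Algorithm and Its Error

Fix an integer $k\ge1$ and $0<\delta<1$, and let $\mathcal T_k=\{n\ge1:k\mid n+1\}$. In our setting, Algorithm 2 of [1] takes the following form.

**Definition 1.** Start with $\mathcal U_1=\mathcal U$ and $q_1(u|v)=1/|\mathcal U|$. Iteration $n$ has three steps.

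i) Under the law $p(v)q_n(u|v)p(w|u,v)$, let $Q_n$ be the distribution of $W$ and $r_n(u|w)$ the conditional distribution of $U$. Put $r_n(\cdot|w)=0$ if $Q_n(w)=0$.

ii) Compute
$$A_n(v,u)=\prod_w r_n(u|w)^{p(w|u,v)},\qquad a_n(v)=\sum_uA_n(v,u),\qquad \hat q_n(u|v)=\frac{A_n(v,u)}{a_n(v)},$$
and $\hat p_n(u)=\sum_vp(v)\hat q_n(u|v)$. The reported capacity is $c_n=\mathbb E\ln a_n(V)$.

iii) Let $\mathcal B_n=\{u\in\mathcal U_n:\hat p_n(u)<\delta/|\mathcal U_n|\}$ if $n\in\mathcal T_k$, and $\mathcal B_n=\emptyset$ otherwise. Set $\mathcal U_{n+1}=\mathcal U_n\setminus\mathcal B_n$. Obtain $q_{n+1}(\cdot|v)$ by conditioning $\hat q_n(\cdot|v)$ on $\mathcal U_{n+1}$.

A most probable letter is never deleted. By induction, $q_n(u|v)$ and $A_n(v,u)$ are positive for $u\in\mathcal U_n$ and zero otherwise, so the iteration is well defined.

Let $\tau(u)$ be the iteration at which $u$ is deleted, with $\tau(u)=\infty$ if there is none. Put $\mathcal U_\infty=\bigcap_n\mathcal U_n$ and $C_\infty=C(\mathcal U_\infty)$. Lemma 2 below shows that $c_n\to C_\infty$.

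**Definition 2.** The *worst-case deflation error* $\Lambda_k(m,\delta)$ is the supremum of $C-C_\infty$ over all instances with $|\mathcal U|\le m$.

All our upper bounds are nondecreasing in $m$, so in proving them we assume $|\mathcal U|=m\ge2$.

*Remark 1.* With a loss constraint, no threshold even guarantees feasibility. Take a Bernoulli($\delta/4$) source without side information, with Hamming distortion at most $\delta/8$. Each update of [1] meets the constraint, so the reconstruction letter 1 has probability at most $3\delta/8<\delta/2$. It is deleted at the first deflation, after which the distortion is $\delta/4$. This is why we study the problem without a loss constraint.

## III. Properties of the Deflated Iteration

For a letter $u$ and a distribution $\pi$ on $\mathcal V$, let $\pi_u(w)=\sum_v\pi(v)p(w|u,v)$. For a distribution $Q$ on $\mathcal W$ and a positive function $a$ on $\mathcal V$, define
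$$G(u,\pi;Q,a)=D(\pi_u\|Q)-D(\pi\|p)-\mathbb E_\pi\ln a(V).$$
Write $G_n(u,\pi)=G(u,\pi;Q_n,a_n)$. If $P$ is the joint law induced by some $q$, then
$$\sum_uP(u)\,G(u,P_{V|U=u};Q,a)=J(q)+D(P_W\|Q)-\mathbb E\ln a(V).\tag{2}$$

We also use the usual variational bound. Let $A$, $a>0$ and $\hat q$ be formed from any conditional distribution $r$ as in step ii). Since cross entropy is at least entropy,
$$\mathbb E\ln a(V)=\mathbb E_{\hat q}\ln\frac{r(U|W)}{\hat q(U|V)}\le J(\hat q)\le C.\tag{3}$$

The first lemma says that $G_n$ is a lower bound on the growth rate of a letter.

**Lemma 1.** For every $u$, every $\pi$ and all integers $1\le i\le j\le\tau(u)$,
$$\mathbb E_\pi\ln q_i(u|V)+\sum_{n=i}^jG_n(u,\pi)\le\mathbb E_\pi\ln\hat q_j(u|V)\le\ln\hat p_j(u)+D(\pi\|p).$$

*Proof.* The channel $p(w|u,\cdot)$ maps $\pi$ to $\pi_u$, and maps the vector $p(v)q_n(u|v)$ to $Q_n(w)r_n(u|w)$. Hence
$$D(\pi\|p)-\mathbb E_\pi\ln q_n(u|V)\ge D(\pi_u\|Q_n)-\mathbb E_{\pi_u}\ln r_n(u|W).$$
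The last expectation equals $\mathbb E_\pi\ln A_n(V,u)$. It follows that
$$\mathbb E_\pi\ln\hat q_n(u|V)\ge\mathbb E_\pi\ln q_n(u|V)+G_n(u,\pi).$$
Since $q_{n+1}(u|v)\ge\hat q_n(u|v)$ for $n<\tau(u)$, summing gives the first inequality. The second is (1) with $\nu(v)=p(v)\hat q_j(u|v)$. ∎

Deflation can decrease $c_n$. The next lemma, proved in Appendix A, controls the decrease on every set of states. Put
$$\theta=2\delta\,\ln m\,\ln(em^2/\delta).$$

**Lemma 2.** There are numbers $\theta_n\ge0$ with $\sum_n\theta_n\le\theta$ such that the following hold.

i) $\hat p_n(\mathcal B_n)\le\delta$ for each $n$, and $\sum_n\hat p_n(\mathcal B_n)\le\delta\ln m$.

ii) For every $n$ and every $\mathcal S\subseteq\mathcal V$, with $\beta=p(\mathcal S)$,
$$\sum_{v\in\mathcal S}p(v)\ln\frac{a_n(v)}{a_{n+1}(v)}\le\beta\ln\frac1\beta+\theta_n.$$

iii) $c_n\to C_\infty$, and $c_n\le C_\infty+\sum_{i\ge n}\theta_i$ for each $n$.

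## IV. The Error for Thresholds Above $1/m$

Both examples in this section are common-state channels. For such a channel, step ii) becomes
$$A_n(v,u)=q_n(u|v)\exp D\big(p_{Y|u,v}\,\big\|\,Q_n(\cdot|v)\big),\tag{4}$$
where $Q_n(\cdot|v)$ is the current output distribution in state $v$.

### A. Constant Thresholds

Each deletion shrinks $\mathcal U_n$ and so raises the cutoff $\delta/|\mathcal U_n|$. This can start a cascade.

**Theorem 1.** For all $m$, $k$ and $0<\delta<1$,
$$\ln m-\frac7\delta\le\Lambda_k(m,\delta)\le\ln m.$$

*Proof.* Only the lower bound needs proof. Let $K=\lceil4/\delta\rceil$, so that $5\le K\le5/\delta$ and $\ln(K2^{K+1})\le5K/4\le7/\delta$. We may assume $m\ge K2^K$, since otherwise the bound is negative. Then $N=\lfloor m2^{-K}\rfloor\ge K$.

Let $V$ be uniform on $\{1,\dots,K\}$. Divide the letters into groups $\mathcal G_0,\dots,\mathcal G_K$, with $|\mathcal G_0|=K$ and $|\mathcal G_i|=2^{i-1}N$ for $i\ge1$. There are at most $m$ letters. In state $v$, each letter of $\mathcal G_0\cup\mathcal G_v$ is received perfectly, and all other letters produce a common erasure symbol. Thus $C\ge\ln N$.

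By (4), $\hat q_n(\cdot|v)$ makes all currently attainable outputs equally likely. The letters of $\mathcal G_0$ are therefore most probable in every state, and they are never deleted. By symmetry, the letters of any other group are deleted together.

Let $i\ge1$ be the largest index of a surviving group. In each state other than $i$, this group has probability at most $1/(K+1)$. Hence $\hat p_n(\mathcal G_i)<2/K\le\delta/2$. Since $|\mathcal U_n|\le2|\mathcal G_i|$, the group is deleted at the next deflation.

Eventually only $\mathcal G_0$ remains. So $C-C_\infty\ge\ln(N/K)\ge\ln m-\ln(K2^{K+1})$. ∎

### B. Polynomially Small Thresholds

For polynomially small $\delta$ the error has a different cause. A letter that is valuable in one state and useless in the others first loses marginal probability, and gains it only later.

Define
$$\Psi_k(m,\delta)=\sup_{j\in\mathcal T_k}\Big(\frac{\ln m}{j+1}-\frac\ell j\Big),\qquad\lambda_k(\gamma)=\sup_{j\in\mathcal T_k}\Big(\frac1{j+1}-\frac\gamma j\Big).$$
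Note that $\lambda_k(\gamma)>0$ exactly when $\gamma<1$, and in that case the supremum is attained.

**Theorem 2.** For all $m\ge2$, $k\ge1$, $0<\delta<1$ and every integer $t\ge1$,
$$\Psi_k(m,\delta)-3\le\Lambda_k(m,\delta)\le\max\Big\{\Psi_k(m,\delta),\frac{\ln m}t\Big\}+2t+\theta.\tag{5}$$
In particular, for fixed $k$ and $0<\gamma<1$,
$$\Lambda_k(m,m^{-\gamma})=\lambda_k(\gamma)\ln m+O(1).\tag{6}$$

Equation (6) follows from (5) by taking $t=\lceil1/\lambda_k(\gamma)\rceil$, since $\theta\to0$. The upper bound in (5) is proved in Appendix B.

*Proof of the lower bound.* Fix $j\in\mathcal T_k$ and let $\psi=\ln m/(j+1)-\ell/j$. We may assume $\psi>3$. Put
$$R=\big\lfloor80^{-1/(j+1)}e^\psi\big\rfloor,\qquad M=\big\lceil(4/\delta)^{1/j}\big\rceil,\qquad K=\big\lceil4R^j/\delta\big\rceil,\qquad N=MR.$$
Then $M\ge2$ and $\ln R\ge\psi-\frac12\ln80-\ln2\ge\psi-3$.

The state is uniform on $K$ values. There are $N$ outputs, divided into $M$ blocks of size $R$. For each state $s$ and each output $y$ there are two letters.

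- The *precise* letter outputs $y$ in state $s$, and a uniformly random output in every other state.
- The *coarse* letter outputs, in every state, a uniformly random element of the block containing $y$.

The number of letters is
$$m'=2KMR\le2\cdot\frac{5R^j}\delta\cdot8\delta^{-1/j}\cdot R\le m.$$
The capacity is $\ln N$, and the coarse letters alone achieve at most $\ln M$.

Until the first deletion, the output is uniform in each state by symmetry. By (4), an update multiplies the weight of a coarse letter by $M$. It multiplies the weight of a precise letter by $N$ in its own state and by 1 elsewhere. The normalizing factor is the same in all states. After $n$ updates, the ratio of the marginal probability of a precise letter to that of a coarse letter is therefore
$$\rho_n=\frac{N^n+K-1}{KM^n}<\frac{R^n}K+M^{-n}.\tag{7}$$

For $1\le n\le j$ we have $\rho_n<1$, so the coarse letters are above the cutoff. Also $\rho_j<\delta/2$, so at iteration $j$ each precise letter would have probability less than $2\rho_j/m'<\delta/m'$. Hence the first deletion occurs by iteration $j$ and removes all the precise letters. The error is at least $\ln(N/M)=\ln R\ge\psi-3$. ∎

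*Remark 2.* Reporting the best value $\sup_nc_n$ would repair the example of Theorem 1, where $c_1=C$. It does not affect (6), because $\sup_nc_n\le C_\infty+\theta$ by Lemma 2.

## V. The Error for Thresholds Below $1/m$

### A. A Guarantee for Deflation

**Theorem 3.** For all $m\ge2$, $k\ge1$, $0<\delta<1$ and every integer $t\ge2$,
$$\Lambda_k(m,\delta)\le\frac{2\ln m+2}t+(m+t^5)e^t\delta\ln m+5\theta.\tag{8}$$
Consequently, for each $\gamma>1$ there is a constant $K_\gamma$, depending only on $\gamma$, such that
$$\Lambda_k(m,\delta)\le K_\gamma\frac{\ln m}{\ln(1/\delta)}\qquad\text{whenever }\delta\le m^{-\gamma}.\tag{9}$$

*Sketch of the Proof.* A deleted letter must have decayed by a large factor. Together with Lemma 1, this shows that the time averages of $Q_n$ and $a_n$ give an approximate upper bound on $C$, even when optimal letters have been deleted. We then remove the contributions of the deleted letters from $\sum_{n\le t}a_n$, one iteration at a time. Each contribution is small compared with the sum of the later $a_n$, since otherwise the letter could not have decayed. The total cost is offset by the probability that these letters took from the survivors. The complete proof is in Appendix C.

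### B. A Matching Example

**Theorem 4.** For $m\ge73$, $k\ge1$ and $0<\delta\le1/3$,
$$\Lambda_k(m,\delta)\ge\frac1{2100}\min\Big\{1,\frac{\ln m}{\ln(1/\delta)+k}\Big\}.$$
This error occurs on an instance with two states.

The proof is in Appendix D. In the example, one letter is the best way to produce a rare output. Many slightly suboptimal letters produce that output too often, and while they dominate, the useful letter loses half of its probability at every iteration. It is deleted before they fade.

For fixed $k$ and $\gamma>1$, Theorems 3 and 4 give
$$\Lambda_k(m,\delta)=\Theta\Big(\frac{\ln m}{\ln(1/\delta)}\Big)$$
uniformly over $m\ge73$ and $\delta\le m^{-\gamma}$.

### C. Consequences for Acceleration

**Corollary 1.** Let $m\ge73$ and $0<\epsilon<1/2100$.

i) There is an absolute constant $K$ such that $\delta\le m^{-K/\epsilon}$ implies $\Lambda_k(m,\delta)\le\epsilon$ for every $k$.

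ii) Suppose that $\delta\le1/3$ and $\Lambda_k(m,\delta)\le\epsilon$. Then $\ln(1/\delta)+k\ge\ln m/(2100\epsilon)$. Moreover, on every instance of capacity $C$, no letter is deleted before iteration
$$\frac{\ln m}{2100\,(C+2)\,\epsilon}.$$

*Proof.* Part i) is (9) with $\gamma=2$. The first claim of ii) follows from Theorem 4.

Let the first deletion occur at iteration $i$, and apply Lemma 1 to a deleted letter $u$ with $\pi=p$. By (3), $G_n(u,p)\ge-c_n\ge-C$. Since $\hat p_i(u)<\delta/|\mathcal U|$, we obtain $\ell\le iC$. Also $k\le i+1\le2i$. Hence $(C+2)i\ge\ell+k$. ∎

Without deflation, $\lceil\ln m/\epsilon\rceil$ iterations give accuracy $\epsilon$, by (10) in Appendix A. So for bounded $C$, deflation with a worst-case guarantee saves at most a constant factor in a run of this length.

## VI. Examples and Discussions

Take the parameters $k=5$ and $\delta=10^{-2}$ used in [1]. In the construction of Theorem 2, choose $j=4$, $M=5$, $R=2$ and $K=6400$. The channel has 128,000 letters and 10 outputs.

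By (7), $\rho_4=16399/(4\cdot10^6)<\delta/2$. The first deflation removes every precise letter, and the algorithm returns $\ln5$ instead of $\ln10$, an error of one bit. Since the inequality is strict, nearly the same error persists under a small perturbation that makes all letters distinct.

For $k=5$, the first pieces of the coefficient in (6) are as follows.

| Range of $\gamma$ | Worst deflation time $j$ | $\lambda_5(\gamma)$ |
|---|---|---|
| $(0,\ 18/25]$ | 4 | $1/5-\gamma/4$ |
| $[18/25,\ 21/25]$ | 9 | $1/10-\gamma/9$ |
| $[21/25,\ 133/150]$ | 14 | $1/15-\gamma/14$ |

These are worst-case results, and they do not conflict with the experiments of [1]. The channels in Theorem 2 have many states, whereas the instances tested there have few. The lower bounds also concern permanent deletion only. They show that a moderate threshold needs a safeguard, such as the dual check in [7], if the result is to be guaranteed.

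We have not determined the error at the critical threshold $\delta=1/m$. For fixed $k$ and large $m$, it lies between a positive constant and $O(\ln\ln m)$, by Theorem 4 and Remark 3 in Appendix C.

## References

[1] D. Yuan, T. Guo, Z. Huang, and S. Jin, "Computation of a unified graph-based rate optimization problem," arXiv:2306.04981.

[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, no. 1, pp. 19–31, 1980.

[3] S. Arimoto, "An algorithm for computing the capacity of arbitrary discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 18, no. 1, pp. 14–20, 1972.

[4] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, no. 4, pp. 460–473, 1972.

[5] F. Dupuis, W. Yu, and F. M. J. Willems, "Blahut-Arimoto algorithms for computing channel capacity and rate-distortion with side information," in *Proc. IEEE ISIT*, 2004, p. 179.

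[6] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics & Decisions*, Suppl. 1, pp. 205–237, 1984.

[7] V. Harangi, X. Niu, and B. Bai, "Conditional graph entropy as an alternating minimization problem," arXiv:2209.00283.

[8] R. Harman and L. Pronzato, "Improvements on removing nonoptimal support points in D-optimum design algorithms," *Statist. Probab. Lett.*, vol. 77, pp. 90–94, 2007.

[9] C. F. Dantas, E. Soubies, and C. Févotte, "Expanding boundaries of Gap Safe screening," arXiv:2102.10846.

## Appendix A: Proof of Lemma 2

Let $\mu_n=\delta|\mathcal B_n|/|\mathcal U_n|$. Then $\hat p_n(\mathcal B_n)\le\mu_n\le\delta$, and $\mu_n\le\delta\ln(|\mathcal U_n|/|\mathcal U_{n+1}|)$. This proves i). Define $\theta_n=2\mu_n\ln(em^2/\delta)$, so that $\sum_n\theta_n\le\theta$.

For ii), assume $\beta>0$, and let $J_{\mathcal S}$ be the objective when $V$ is conditioned on $\mathcal S$. As in (3),
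$$\mathbb E[\ln a_n(V)\mid V\in\mathcal S]\le J_{\mathcal S}(\hat q_n).$$
By Jensen's inequality,
$$\mathbb E[\ln a_{n+1}(V)\mid V\in\mathcal S]\ge\mathbb E_{q_{n+1}}\Big[\ln\frac{r_{n+1}(U|W)}{q_{n+1}(U|V)}\,\Big|\,V\in\mathcal S\Big]\ge J_{\mathcal S}(q_{n+1})-\ln\frac1\beta.$$
To see the last step, note that the conditioned law of $(U,W)$ has divergence at most $\ln(1/\beta)$ from the unconditioned law. By the chain rule, the same bound holds for the conditional divergence of $U$ given $W$.

It remains to compare the two values of $J_{\mathcal S}$. They are equal if $\mathcal B_n=\emptyset$. Otherwise draw $(V,U,W)$ using $\hat q_n$, conditioned on $V\in\mathcal S$, and let $\mu$ be the probability that $U\in\mathcal B_n$. On that event, redraw $(U',W')$ given $V$ using $q_{n+1}$. Off that event, put $(U',W')=(U,W)$. Then $(V,U',W')$ has the law induced by $q_{n+1}$.

Conditioning on the indicator of the event shows that $H(U|V)-H(U'|V)$ and $H(U'|W')-H(U|W)$ are each at most $h(\mu)+\mu\ln m\le\mu\ln(em/\mu)$. We have $\beta\mu\le\mu_n$ and $\mu_n\ge\delta/m$, and $x\ln(em/x)$ is increasing on $(0,1]$. Therefore
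$$\beta\big(J_{\mathcal S}(\hat q_n)-J_{\mathcal S}(q_{n+1})\big)\le2\beta\mu\ln\frac{em}{\beta\mu}\le\theta_n.$$
This proves ii).

Taking $\mathcal S=\mathcal V$ gives $c_n\le c_{n+1}+\theta_n$. After the last deletion, $c_n$ is therefore nondecreasing, and it is at most $C_\infty$ by (3). Now average Lemma 1 over an optimal solution on $\mathcal U_\infty$, using (2) and $\hat q_t\le1$. For every $t$ this gives
$$\sum_{n=1}^t(C_\infty-c_n)\le\ln m.\tag{10}$$
Hence $c_n\to C_\infty$, and iii) follows. ∎

## Appendix B: Proof of the Upper Bound in Theorem 2

Let $P$ be an optimal joint law on the full alphabet, and put $b(v)=\max_{n\le t}a_n(v)$. Partition $\mathcal U$ into $\mathcal B_1,\dots,\mathcal B_t$ and $\mathcal U_{t+1}$.

Fix a part $\mathcal B$ of positive probability under $P$. Write $\mathbb E_{\mathcal B}$ for expectation under $P$ given $U\in\mathcal B$, and put
$$x=\ln\frac1{P(U\in\mathcal B)},\qquad g=\mathbb E_{\mathcal B}\ln\frac{P(U|W)}{P(U|V)},\qquad f=\mathbb E_{\mathcal B}\ln b(V).$$
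We claim that
$$g-f\le\max\{\Psi_k(m,\delta),(\ln m)/t\}+2x.\tag{11}$$

Suppose that $j\le t$ and $\mathcal B\subseteq\mathcal U_j$. For $n\le j$,
$$\mathbb E_{\mathcal B}\,G_n(U,P_{V|U})=g-\mathbb E_{\mathcal B}\ln\frac{Q_n(W)}{P(W)}-\mathbb E_{\mathcal B}\ln a_n(V)\ge g-x-f,$$
where we used Jensen's inequality and $\mathbb E_{\mathcal B}[Q_n(W)/P(W)]\le e^x$. Lemma 1 then gives
$$j(g-f-x)\le\ln m+\mathbb E_{\mathcal B}\ln\hat q_j(U|V).\tag{12}$$
For $\mathcal B=\mathcal U_{t+1}$, take $j=t$ and use $\hat q_t\le1$ to obtain (11).

Now let $\mathcal B=\mathcal B_j$. By Lemma 2 i), $\mathbb E_{\mathcal B}[\hat q_j(U|V)/P(U|V)]\le\delta e^x$. Also $\mathbb E_{\mathcal B}\ln P(U|V)\le-g$, because $P(U|W)\le1$. So the last term of (12) is at most $-\ell+x-g$, and
$$(j+1)(g-f-x)\le\ln m-\ell-f.\tag{13}$$

Next we bound $f$ from below. Let $i\le j$ be the first iteration at which anything is deleted, and let $u_0\in\mathcal B_i$. The alphabet is still complete at that time, so $\hat p_i(u_0)<\delta/m$.

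Let $\pi$ be the law of $V$ under $P$ given $U\in\mathcal B$. Then $D(\pi\|p)\le x$, and $G_n(u_0,\pi)\ge-x-f$ for $n\le i$. Lemma 1 yields $-i(x+f)\le-\ell+x$, and hence $f\ge\ell/j-2x$. Substituting this in (13) gives
$$g-f\le\frac{\ln m}{j+1}-\frac\ell j+x+\frac{2x}{j+1},$$
which proves (11).

Average (11) over the parts. The average of $g$ is $C$, that of $f$ is $\mathbb E\ln b(V)$, and that of $x$ is at most $\ln(t+1)$.

Finally, $\ln b\le\ln a_t+\sum_{n<t}\max\{0,\ln(a_n/a_{n+1})\}$. Since $\beta\ln(1/\beta)\le1/e$, Lemma 2 ii) and iii) give
$$\mathbb E\ln b(V)\le c_t+\frac{t-1}e+\sum_{n<t}\theta_n\le C_\infty+\frac{t-1}e+\theta.$$
The upper bound in (5) follows because $2\ln(t+1)+(t-1)/e\le2t$. ∎

## Appendix C: Proof of Theorem 3

Let $\mathcal A=\mathcal U_t$ and $\mathcal B=\mathcal U\setminus\mathcal A$. For $u\in\mathcal B$, put $d(u)=\hat p_{\tau(u)}(u)$. By Lemma 2 i), $\sum_{u\in\mathcal B}d(u)\le\delta\ln m$. Define
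$$\tilde a=\frac1t\sum_{n=1}^ta_n,\qquad\tilde Q=\frac1t\sum_{n=1}^tQ_n,\qquad y_n(u)=\sum_w\tilde Q(w)r_n(u|w),\qquad y=\frac1t\sum_{n=1}^t\sum_{u\in\mathcal B}y_n(u).$$
Note that $\sum_uy_n(u)\le1$.

We need two elementary estimates. First, let $I$ be a set of $s\ge1$ iterations, none later than $\min\{t,\tau(u)\}$, and let $F\ge\sum_{n\in I}a_n$. The geometric means of $Q_n$ and $a_n$ over $I$ are at most $t\tilde Q/s$ and $F/s$, respectively. Hence
$$\frac1s\sum_{n\in I}G_n(u,\pi)\ge G(u,\pi;\tilde Q,F)+\ln\frac{s^2}t.\tag{14}$$

Second, let $n\le t$, $u\in\mathcal U_n$, $F>0$ and $\emptyset\ne\mathcal R\subseteq\mathcal V$. Put
$$x=\sum_{v\in\mathcal R}p(v)\frac{A_n(v,u)}{F(v)},\qquad\pi(v)=\frac{p(v)A_n(v,u)}{xF(v)}\,\mathbf 1\{v\in\mathcal R\}.\tag{15}$$
Since $\mathbb E_\pi\ln A_n(V,u)=\mathbb E_{\pi_u}\ln r_n(u|W)$, inequality (1) gives
$$G(u,\pi;\tilde Q,F)=\ln x+D\big(\pi_u\,\|\,\tilde Q\,r_n(u|\cdot)\big)\ge\ln\frac x{y_n(u)}.\tag{16}$$

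### A. Bounding the Capacity by the Time Average

Let $P$ be an optimal joint law. For $P(u)>0$, put $\tilde G(u)=G(u,P_{V|U=u};\tilde Q,\tilde a)$. We apply (14) with $F=t\tilde a$ and $I=\{1,\dots,s\}$, and then Lemma 1.

For $u\in\mathcal A$, take $s=t$. This gives $\tilde G(u)\le(\ln m)/t$.

For $u\in\mathcal B$, take $s=\tau(u)$. Since $D(P_{V|U=u}\|p)\le\ln(1/P(u))$, we get
$$\tilde G(u)\le2\ln\frac ts+\frac1s\ln\frac{m\,d(u)}{P(u)}\le\frac1s\ln\frac{e^tm\,d(u)}{P(u)}\le\frac{e^tm\,d(u)}{P(u)}.\tag{17}$$
The middle step uses $2\ln z\le z$. Averaging over $u$ and using (2), we obtain
$$C\le\mathbb E\ln\tilde a(V)+\frac{\ln m}t+me^t\delta\ln m.\tag{18}$$

### B. Removing the Deleted Letters

For $1\le n\le t$, define
$$F_n(v)=\sum_{i=1}^t\sum_{u\in\mathcal A}A_i(v,u)+\sum_{i=n}^t\sum_{u\in\mathcal B}A_i(v,u).$$
Then $F_1=t\tilde a$ and $F_n\ge\sum_{i=n}^ta_i$. The second double sum vanishes when $n=t$.

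Fix $n<t$. We bound $\mathbb E\ln(F_n/F_{n+1})$ separately on $\mathcal S=\{v:a_n(v)>t^4a_{n+1}(v)\}$ and on its complement $\mathcal R$.

Let $\beta=p(\mathcal S)$ and $z=\sum_{v\in\mathcal S}p(v)\ln(a_n(v)/a_{n+1}(v))$. Then $z\ge4\beta\ln t$. By Lemma 2 ii),
$$z\le\beta\ln\frac1\beta+\theta_n\le2\beta\ln t+\frac1{et^2}+\theta_n\le\frac z2+\frac1{et^2}+\theta_n.$$
On $\mathcal S$ we have $F_n/F_{n+1}\le1+a_n/a_{n+1}\le(a_n/a_{n+1})^2$. So $\mathcal S$ contributes at most $2z\le2/t^2+4\theta_n$.

Since $\ln(1+\xi)\le\xi$, the set $\mathcal R$ contributes at most $\sum_{u\in\mathcal B}x(u)$, where
$$x(u)=\sum_{v\in\mathcal R}p(v)\frac{A_n(v,u)}{F_{n+1}(v)}.$$
We claim that
$$x(u)\le\frac{y_n(u)}t+t^4e^td(u).\tag{19}$$

Write $x=x(u)$, and suppose that $x>t^4e^td(u)$, since otherwise (19) holds. Then $x>0$, so $n\le\tau(u)$. On $\mathcal R$ we have
$$A_n(v,u)/F_{n+1}(v)\le t^4\hat q_n(u|v).\tag{20}$$
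Thus $x\le t^4\hat p_n(u)$, which excludes $\tau(u)=n$. Hence $s=\tau(u)-n\ge1$.

Take $\pi$ as in (15) with $F=F_{n+1}$. By (20) and $\hat q_n(u|v)\le q_{n+1}(u|v)$,
$$D(\pi\|p)\le\mathbb E_\pi\ln q_{n+1}(u|V)+\ln(t^4/x).$$
Lemma 1 therefore gives
$$\sum_{i=n+1}^{\tau(u)}G_i(u,\pi)\le\ln\frac{t^4d(u)}x<-t.$$
By (14) and (16), the same sum is at least $s\ln\big(xs^2/(t\,y_n(u))\big)$. Consequently
$$x\le\frac{y_n(u)}t\Big(\frac ts\Big)^2e^{-t/s}\le\frac{y_n(u)}t,$$
because $\xi^2e^{-\xi}\le4/e^2<1$ for $\xi\ge0$. This proves (19).

Summing over $u\in\mathcal B$ and $n<t$ yields
$$\mathbb E\ln\tilde a(V)\le\mathbb E\ln\frac{F_t(V)}t+y+t^5e^t\delta\ln m+\frac2t+4\theta.\tag{21}$$

### C. The Surviving Letters

Let $\bar a=(a_1\cdots a_t)^{1/t}$. For $u\in\mathcal A$ and any $\pi$, convexity of $D$ and Lemma 1 give
$$G(u,\pi;\tilde Q,\bar a)\le\frac1t\sum_{n=1}^tG_n(u,\pi)\le\frac{\ln m}t.$$
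By (16) with $F=\bar a$ and $\mathcal R=\mathcal V$, it follows that $\mathbb E[A_n(V,u)/\bar a(V)]\le m^{1/t}y_n(u)$ for every $n\le t$. Summing over $u\in\mathcal A$ and $n\le t$, we get
$$\mathbb E\frac{F_t(V)}{t\,\bar a(V)}\le m^{1/t}(1-y).$$
Jensen's inequality and Lemma 2 iii) now give
$$\mathbb E\ln\frac{F_t(V)}t\le\frac1t\sum_{n=1}^tc_n+\frac{\ln m}t-y\le C_\infty+\theta+\frac{\ln m}t-y.\tag{22}$$
When (18), (21) and (22) are added, the terms $y$ cancel and we obtain (8).

### D. Choosing the Horizon

Let $\delta\le m^{-\gamma}$ and $\eta=1-1/\gamma$, so that $m\delta\le e^{-\eta\ell}$. Take $t=\lfloor\eta\ell/2\rfloor$.

If $t<2$, then $\ell<4/\eta$, and (9) follows from $\Lambda_k\le\ln m$. Otherwise $t\ge\eta\ell/4$, and (8) gives
$$\Lambda_k(m,\delta)\le\frac{8(\ln m+1)}{\eta\ell}+\Big[(1+\ell^5)e^{-\eta\ell/2}+10(1+3\ell)e^{-\ell}\Big]\ln m.$$
The bracket is at most $1/\ell$ times a constant depending only on $\eta$. This proves (9). ∎

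*Remark 3.* The first bound in (17) is also at most $2\ln t+\ln(1+m\,d(u)/P(u))$. By Jensen's inequality, the term $me^t\delta\ln m$ in (18) and (8) may therefore be replaced by $2\ln t+\ln(1+m\delta\ln m)$. Taking $t=\lfloor\frac12\ln m\rfloor$ gives $\Lambda_k(m,1/m)=O(\ln\ln m)$.

## Appendix D: Proof of Theorem 4

### A. The Instance

Let $M\ge24$ and $N\ge2$ be integers, and let $\beta$ satisfy
$$0<\beta\le\min\Big\{\frac1{20},\ \frac{12}M,\ \frac{\ln N}{5(2\ell+k)}\Big\}.\tag{23}$$
We construct an instance with $m'=M(N+1)+1$ letters and error at least $\beta/30$.

Put $\alpha=M\beta/12\le1$, $\eta=\beta/24$ and $H=h(\beta)+\beta\ln(M\eta)$. We have $H=-(1-\beta)\ln(1-\beta)+\beta\ln(M/24)>0$. Also $H<h(\beta)$, because $M\eta=\alpha/2<1$. So there is a $\beta'\in(0,\beta)$ with $h(\beta')=H$.

Let $\mathcal V=\{0,1\}$ with $p(1)=\alpha$, omitting state 0 if $\alpha=1$. Let $\mathcal W=\mathbb Z_M\cup\{*\}$. There are three kinds of letters.

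- For each $i\in\mathbb Z_M$ there are $N$ letters of *type I*. In both states they output $i$ with probability $1-\beta$ and $*$ with probability $\beta$.
- For each $i\in\mathbb Z_M$ there is one letter of *type II*. In both states it outputs $i$ with probability $1-\beta'$ and $i+1$ with probability $\beta'$.
- The letter $u_*$ outputs $*$ in state 1, and a uniform element of $\mathbb Z_M$ in state 0.

Let $Q^y$ give probability $y$ to $*$ and $(1-y)/M$ to each other output. Direct calculation gives
$$\exp D(p_{W|u}\|Q^y)=\frac{Me^{-H}}{1-y}\times\begin{cases}\kappa(y),&u\text{ of type I},\\1,&u\text{ of type II},\end{cases}\qquad\kappa(y)=\Big(\frac{\eta(1-y)}y\Big)^\beta.\tag{24}$$

### B. The Value of the Letter $u_*$

Without $u_*$, we have $J\le I(U;W)\le\max_uD(p_{W|u}\|Q^y)$ for every $y$. Choosing $y=\eta/(1+\eta)$ makes $\kappa(y)=1$, so
$$C(\mathcal U\setminus\{u_*\})\le\ln M-H+\eta.$$

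On the full alphabet, apply (3) with $r(u_*|*)=1$, and with $r(u|w)=p(w|u)$ for $u$ of type II and $w\in\mathbb Z_M$. Then $a(0)=Me^{-H}$ and $a(1)=Me^{-H}+1$. Hence $C\ge\ln M-H+\alpha\ln(1+1/M)$, and
$$C-C(\mathcal U\setminus\{u_*\})\ge\frac\alpha{M+1}-\eta\ge\frac{2\beta}{25}-\frac\beta{24}\ge\frac\beta{30}.\tag{25}$$

### C. The Letter $u_*$ Is Deleted

Let $n_0$ be the least element of $\mathcal T_k$ greater than $\ell/\ln2$. Then $n_0\le2\ell+k$, so $Ne^{-5\beta n_0}\ge1$ by (23).

We follow the iteration without deletions, which agrees with the algorithm up to its first deletion. By cyclic symmetry, letters of the same type have equal probabilities, and $Q_n=Q^{y_n}$ for some $y_n$.

Let $p_n$ be the marginal of $q_n$. For $u\ne u_*$ the channel does not depend on the state, so $A_n(v,u)=p_n(u)\exp D(p_{W|u}\|Q_n)$. Let $x_n$ be the ratio of the total probabilities of types I and II. Then $x_1=N$, and (24) gives $x_{n+1}=\kappa(y_n)x_n$. For the remaining letter,
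$$A_n(1,u_*)=\frac{\alpha\,q_n(u_*|1)}{y_n},\qquad A_n(0,u_*)=\frac{(1-\alpha)\,q_n(u_*|0)}{1-y_n}.\tag{26}$$

We show by induction that, for $1\le n\le n_0+1$ and each state $v$,
$$Ne^{-5\beta(n-1)}\le x_n\le N,\qquad q_n(u_*|v)\le\frac{2^{1-n}}{m'}.\tag{27}$$
This is clear for $n=1$. Suppose it holds for some $n\le n_0$. Then $x_n\ge1$, so type I has total probability at least $1/3$. Therefore
$$\frac\beta3\le y_n\le\beta+\frac\alpha{m'}\le2\beta.$$
It follows that $1/96\le\eta(1-y_n)/y_n\le1$, and so $e^{-5\beta}\le\kappa(y_n)\le1$. This gives the bounds on $x_{n+1}$.

Next, $\beta\le1/20$ and $H\le h(1/20)<1/5$. By (24),
$$a_n(v)\ge\Big(1-\frac1{m'}\Big)e^{-5\beta-H}\frac M{1-y_n}\ge\frac M{2(1-y_n)}.$$
By (26), the update multiplies $q_n(u_*|1)$ by at most $6\alpha/(M\beta)=1/2$, and it multiplies $q_n(u_*|0)$ by at most $2/M\le1/2$. This completes the induction.

By (27), after each of the first $n_0$ updates, every type I letter has probability at least $1/(3MN)>\delta/m'$. Every type II letter has probability at least $(1-1/m')/(M(N+1))=1/m'$. On the other hand, $\hat p_{n_0}(u_*)\le2^{-n_0}/m'<\delta/m'$.

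So the first deletion occurs by iteration $n_0$ and removes $u_*$. By (25), the error is at least $\beta/30$.

### D. Choosing the Parameters

For $m\ge73$, take $M=24$ and $N=\lfloor(m-1)/24\rfloor-1\ge2$. Then $m'\le m\le24(N+2)\le N^7$. The largest $\beta$ allowed by (23) satisfies
$$\beta\ge\min\Big\{\frac1{20},\frac{\ln m}{35(2\ell+k)}\Big\}\ge\frac1{70}\min\Big\{1,\frac{\ln m}{\ell+k}\Big\}.$$
The error is at least $\beta/30$, which proves the theorem. ∎
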